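# Influence Minimization in Linear Threshold Networks: Greedy Edge Deletion Has the Optimal Approximation Exponent under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalil, Dilkina and Song asked which $k$ edges should be deleted from an $n$-node linear threshold network to minimize its susceptibility. This is the expected size of a cascade, source included, summed over all single sources. Their supermodularity theorem shows that the greedy algorithm achieves a $1-1/\mathrm e$ fraction of the best possible *decrease*. For the susceptibility that *remains*, it gives only the trivial ratio $O(n)$. We prove that the same algorithm, with the same budget, leaves susceptibility at most $2n\sqrt{\mathrm{OPT}}$, and is therefore a $2\sqrt n$-approximation. For $k=\lfloor n^\gamma\rfloor$ with $0<\gamma<2$, on networks without parallel edges, its ratio is $O(n^{\alpha}\log^{1/4}n)$. Here $\alpha=\frac12-\frac\gamma4$ for $\gamma\le\frac23$, $\alpha=\frac13$ for $\frac23\le\gamma\le1$, and $\alpha=\frac{2-\gamma}3$ for $\gamma\ge1$. Assuming the Unique Games Conjecture, any smaller exponent is NP-hard to achieve, for every fixed rational $\gamma$. Without the conjecture, any exponent below $\alpha/2$ is NP-hard to achieve.

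## 1 Introduction

Rumors, infections and malware travel along the links of a network. An operator who does not know where the next outbreak will begin can still prepare for it by closing a limited number of links. The success of such an intervention is measured by the size of the outbreaks that can still occur.

Khalil, Dilkina and Song [7] studied this task in the *linear threshold* model. The *susceptibility* $\sigma(G)$ of a network on $n$ nodes is the sum, over all nodes $a$, of the expected number of active nodes in a cascade started at $a$. The source is active, so $n\le\sigma(G)\le n^2$. Given a budget $k$, the problem is to delete a set $S$ of $k$ edges so that the resulting network $G_S$ has the least susceptibility. We write $\mathrm{OPT}$ for this minimum.

The main theorem of [7] is that $\sigma(G_S)$ is decreasing and supermodular in $S$. By [14], the output of their greedy algorithm CUTTINGEDGE then satisfies
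$$\sigma(G_S)\le \mathrm{OPT}+\tfrac1{\mathrm e}\big(\sigma(G)-\mathrm{OPT}\big).\tag{1}$$
This is a constant-factor guarantee for the decrease $\sigma(G)-\sigma(G_S)$, but not for the objective being minimized. On a directed path with unit weights and $k=\lfloor n/2\rfloor$, the right side of (1) has order $n^2$, while $\mathrm{OPT}\le2n$.

We strengthen the inequality behind (1). Supermodularity provides an edge whose deletion gains about a $1/k$ share of the current susceptibility. We show that when the susceptibility is far enough above the optimum, some edge gains a polynomially larger share. As a result, the greedy solution also satisfies
$$\sigma(G_S)\le 2n\sqrt{\mathrm{OPT}}\le2\sqrt n\cdot\mathrm{OPT}.$$
In other words, if $k$ deletions can bring the expected fraction of nodes reached from a random source down to $\rho$, then greedy brings it down to at most $2\sqrt\rho$.

The ratio improves as the budget grows. For $k=\lfloor n^\gamma\rfloor$, and with no parallel edges as in [7], it is $O(n^{\alpha(\gamma)}\log^{1/4}n)$ (Theorem 7), where
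$$\alpha(\gamma)=\begin{cases}1/2-\gamma/4,&0<\gamma\le2/3,\\ 1/3,&2/3\le\gamma\le1,\\ (2-\gamma)/3,&1\le\gamma<2.\end{cases}\tag{2}$$

Assuming the Unique Games Conjecture (UGC) [9], all three pieces are optimal. For each fixed rational $\gamma$, the ratio $n^{\alpha(\gamma)-\varepsilon}$ is NP-hard to achieve (Theorem 9). A proof of the UGC has been announced in a preprint [16], but we keep it as an explicit hypothesis. Without it we prove NP-hardness of the ratio $n^{\alpha(\gamma)/2-\varepsilon}$, so the constant factor of [7] cannot extend to the minimization objective unless $\mathrm{P}=\mathrm{NP}$. The Appendix gives the ratio $O(\sqrt{n/k})$ for deleting nodes.

**Related Work:** Kimura, Saito and Motoda [11] proposed greedy link blocking as a heuristic for the linear threshold model. The closest work to ours is [7], together with its scalable extension [8]. Later algorithms for this model include those of Nguyen et al. [15], Sun et al. [17] and Xie et al. [18]. Their guarantees concern the decrease in spread. For node blocking in the independent cascade model, Chen [2] stresses the difference between decreased and residual spread, and gives a data-dependent residual bound of the same form as (1). We know of no earlier $o(n)$ ratio for the problem of [7].

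We use the expression of influence as a sum over simple paths [1, 4] and its reading in terms of self-avoiding walks [15]. One of our tools is a birthday bound for Markov chains (Proposition 4). The birthday bound of Kim et al. [10] involves a mixing time, while ours uses only the size of the transition probabilities. A deterministic relative is the theorem of Chvátal and Szemerédi [3] that large out-degrees force a short directed cycle.

Our lower bounds start from the hardness of shortest path interdiction, due to Khachiyan et al. [6] and Lee [13]. Our reduction turns their constant gaps in distance into polynomial gaps in susceptibility at a prescribed budget.

## 2 Cascade Model

An *influence graph* $G=(V,E,w)$ is a directed graph on $n$ nodes, without loops or parallel edges. Its edge weights are positive and satisfy $\sum_u w(u,v)\le1$ for each $v$. Both $(u,v)$ and $(v,u)$ may be present, and $w$ is zero on non-edges. Each node draws an independent uniform threshold in $[0,1]$. It becomes active once the total weight from its active in-neighbors reaches that threshold. Deleting edges leaves the other weights unchanged. Throughout, $1\le k\le|E|$, so $k\le n^2$.

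In the *live-edge graph*, each node $v$ independently selects at most one incoming edge, taking $(u,v)$ with probability $w(u,v)$. Kempe et al. [5, Claim 2.6] proved that the nodes activated from a source are distributed as the nodes reachable from it along live edges.

It is convenient to traverse edges backwards. Put $p(x,y)=w(y,x)$, and say that $x$ *steps to* $y$ when $x$ selects the edge $(y,x)$. The *walk* from $v$ follows these steps. It stops when there is no step, or just before it would repeat a node.

A *path* is a sequence $P=(v_0,\dots,v_\ell)$ of distinct nodes, with $\ell\ge0$, whose *weight*
$$w(P)=\prod_{i=1}^{\ell}p(v_{i-1},v_i)$$
is positive. Its edges are the $(v_i,v_{i-1})$. It is *live* if all these edges are live, or equivalently if it is a prefix of the walk from $v_0$. This has probability $w(P)$.

**Proposition 1** *(see [1, 4]). For every influence graph $H$ and edge set $S$, the susceptibility $\sigma(H_S)$ is the total weight of the paths of $H$ that avoid $S$. Equivalently, it is the sum over $v$ of the expected number of nodes that the walk from $v$ in $H$ visits before using an edge of $S$.*

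**Proof** A node $a$ reaches $v$ along live edges exactly when $a$ lies on the walk from $v$. Such pairs $(a,v)$ correspond one-to-one to live paths. Apply this to $H_S$, whose paths are the paths of $H$ avoiding $S$, with the same weights. ■

Let $\Delta_H(e)=\sigma(H)-\sigma(H_{\{e\}})$ be the *marginal gain* of an edge $e$. By Proposition 1, it is the total weight of the paths through $e$. Hence, for every edge set $F$,
$$\sum_{e\in F}\Delta_H(e)=\sum_P w(P)\,|P\cap F|,\tag{3}$$
where $|P\cap F|$ counts the edges of $P$ in $F$.

## 3 Deleting edges

The guarantee (1) comes from the inequality $\sum_{e\in T}\Delta_H(e)\ge\sigma(H)-\sigma(H_T)$. In terms of (3), this inequality counts each path meeting $T$ only once. Our first theorem shows that long paths must meet a good set $T$ many times.

Removing the edges of $T$ from a path or a walk splits it into consecutive subpaths, which we call its *pieces*.

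**Theorem 2** *For every influence graph $H$ on $n$ nodes and every set $T$ of its edges,*
$$\sum_{e\in T}\Delta_H(e)\ \ge\ \frac{2\,\sigma(H)^3}{9\,n^2\,\sigma(H_T)}-\frac{\sigma(H)}2 .$$

**Proof** Write $\sigma=\sigma(H)$ and $R=\sigma(H_T)$. Let $s_j$ be the total weight of the paths with exactly $j$ edges in $T$. Then $\sum_js_j=\sigma$, and by (3) the left side of the claim is $\sum_j js_j$.

Let $\ell_0(v),\ell_1(v),\dots$ be the numbers of nodes in the successive pieces of the walk from $v$, padded with zeros. Then $s_j=\sum_v\mathbb E\,\ell_j(v)$.

The pieces of one walk are disjoint. A piece with $\ell$ nodes contains $\ell(\ell+1)/2$ live paths that avoid $T$, and the expected number of all such live paths is $R$. Therefore $\mathbb E\sum_j\ell_j(v)^2\le2R$ for each $v$. By the Cauchy–Schwarz inequality,
$$\sum_j s_j^2\le n\sum_v\mathbb E\sum_j\ell_j(v)^2\le2n^2R .$$

For $x>0$, convexity gives $\sum_{j\ge0}(x-j-\frac12)_+^2\le\int_0^x(x-u)^2\,du=x^3/3$. Applying Cauchy–Schwarz again,
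$$\sum_j\big(j+\tfrac12\big)s_j\ \ge\ x\sigma-\sum_j\big(x-j-\tfrac12\big)_+s_j\ \ge\ x\Big(\sigma-\sqrt{2n^2Rx/3}\Big).$$
For $x=2\sigma^2/(3n^2R)$, the right side equals $x\sigma/3=2\sigma^3/(9n^2R)$. Subtracting $\sigma/2$ completes the proof. ■

To benefit from a large budget, we must also consider edges outside $T$. The next proposition shows that, unless the edges of $T$ have large gains, many paths end with a long stretch inside a small set of nodes.

**Proposition 3** *Let $\sigma=\sigma(H)$. Suppose that $\sigma(H_T)\le R$, and that $\sum_{e\in T}\Delta_H(e)\le r\sigma$ for some $r\ge1$. Put $M=\lfloor\sigma/(40rn)\rfloor$ and assume $M\ge1$. Then there is a set $U$ of at most $R/M$ nodes with the following property: the paths that have at least $M$ edges, and whose last $M+1$ nodes lie in $U$, have total weight at least $\sigma/2$.*

**Proof** Let $a(z)$ be the total weight of the paths that start at $z$ and avoid $T$. Put $U=\{z:a(z)\ge M\}$. Since $\sum_za(z)\le R$, we have $|U|\le R/M$.

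By (3), the paths with more than $4r$ edges in $T$ have total weight at most $\sigma/4$. Now fix a first node $v$ and an integer $0\le j\le4r$. Among the paths from $v$ with exactly $j$ edges in $T$, we discard two kinds.

First, we discard those whose last piece has at most $M$ nodes. A walk has at most $M$ prefixes of this kind, so their total weight is at most $M$.

Second, we discard those whose last piece contains a node outside $U$. Split such a path at the first node $z\notin U$ of its last piece. This gives a path $P'$ ending at $z$ and a path $P''$ starting at $z$.

Each possible $P'$ has exactly $j$ edges in $T$, and its last node is the only node of its last piece outside $U$. So no possible $P'$ is a proper prefix of another. At most one of them is live, and their weights sum to at most $1$. For each $P'$, the possible $P''$ avoid $T$ and have total weight at most $a(z)<M$. The second kind therefore also has total weight at most $M$.

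There are at most $5rn$ pairs $(v,j)$, so the two kinds weigh at most $10rnM\le\sigma/4$ in all. The remaining paths weigh at least $\sigma/2$. Each has a last piece with at least $M+1$ nodes, all in $U$. ■

We next show that a walk is unlikely to stay long in a small set, without repeating a node, while mostly using edges of small weight. The difficulty is that the current node carries information about the past, and might steer the walk away from nodes it has already visited. We handle this with an estimate that holds for all possible current nodes at once.

**Proposition 4** *Let $U$ be a set of $B\ge1$ nodes, and let $M$ be a positive integer with $M^2\ge640B$. Call an edge light if its weight is at most*
$$\tau=\frac{M}{256\,B\ln(12B)} .$$
*For each $v\in U$, consider the paths from $v$ that lie in $U$ and have exactly $M$ edges, of which at least $M/2$ are light. Their total weight is at most $1/4$.*

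**Proof** We may assume $M<B$, since otherwise there is no such path. Then $M>640$.

Let $Y_0=v,Y_1,\dots$ be the Markov chain that moves within $U$ according to $p$, and goes to an absorbing state $\dagger$ with the remaining probability. This chain may repeat nodes. The weight in question is the probability of the event $\mathcal E$ that $Y_0,\dots,Y_M$ are distinct nodes of $U$ and at least $M/2$ of these $M$ steps use light edges.

For $x\in U$, define $\pi_x\in\mathbb R^U$ by $\pi_x(y)=p(x,y)$ if $p(x,y)\le\tau$, and $\pi_x(y)=0$ otherwise. Set $\pi_\dagger=0$ and $\pi_x(\dagger)=0$. Note that $\|\pi_x\|_2^2\le\tau$.

We use a standard estimate. Let $\xi_i\in[0,1]$ be determined by $Y_0,\dots,Y_{i+1}$, and put $m_i=\mathbb E[\xi_i\mid Y_0,\dots,Y_i]$. Since $\mathrm e^{-\xi}\le1-\xi/2$ on $[0,1]$, the process $\exp\sum_{i<j}(m_i/2-\xi_i)$ is a nonnegative supermartingale. The maximal inequality gives, for $b>0$,
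$$\Pr\Big[\exists j:\ \sum_{i<j}\xi_i\le\tfrac12\sum_{i<j}m_i-b\Big]\le \mathrm e^{-b}.\tag{4}$$

Each of the following statements fails with probability at most $1/12$.

**(a)** The number of light steps among the first $M$ is at most $\sum_{i<M}\|\pi_{Y_i}\|_1+M/4$.

Indeed, the number minus the sum is a sum of $M$ martingale differences, each of variance at most $1/4$. Chebyshev's inequality bounds the failure probability by $4/M$.

**(b)** For all $u\in U$ and all $j$,
$$\sum_{i<j}\pi_u(Y_{i+1})\ge\tfrac12\sum_{i<j}\langle\pi_u,\pi_{Y_i}\rangle-\tau\ln(12B).$$

Apply (4) with $b=\ln(12B)$ and $\xi_i=\pi_u(Y_{i+1})/\tau$, for which $m_i\ge\langle\pi_u,\pi_{Y_i}\rangle/\tau$. Then take a union bound over $u$.

**(c)** Let $\chi_j$ be the indicator of $Y_{j+1}\in U\cap\{Y_1,\dots,Y_j\}$, and put $h_j=\mathbb E[\chi_j\mid Y_0,\dots,Y_j]$. Then
$$\sum_{j<M}\chi_j>\tfrac12\sum_{j<M}h_j-\ln12.$$

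This follows from (4) with $b=\ln12$.

It remains to show that $\mathcal E$, (a), (b) and (c) cannot all hold. Suppose they do. All $\chi_j$ with $j<M$ vanish, so (c) gives $\sum_{j<M}h_j<2\ln12<5$. By (a),
$$\Big\|\sum_{i<M}\pi_{Y_i}\Big\|_2^2\ge\frac1B\Big(\sum_{i<M}\|\pi_{Y_i}\|_1\Big)^2\ge\frac{M^2}{16B}.$$
The visited nodes are distinct, so $h_j\ge\sum_{i<j}\pi_{Y_j}(Y_{i+1})$ for $j<M$. Applying (b) with $u=Y_j$ and summing over $j$,
$$\begin{aligned}\sum_{j<M}h_j&\ge\frac14\Big(\Big\|\sum_{i<M}\pi_{Y_i}\Big\|_2^2-\sum_{i<M}\|\pi_{Y_i}\|_2^2\Big)-M\tau\ln(12B)\\&\ge\frac{M^2}{64B}-2M\tau\ln(12B)=\frac{M^2}{128B}\ge5 .\end{aligned}$$
This is a contradiction. Hence $\Pr[\mathcal E]\le3/12$. ■

We can now find an edge of large marginal gain. For $1\le k\le n^2$ and $R\ge n$, define
$$\Phi(R)=\min\left\{R^{1/3}+\Big(\frac{R^2\ln(12n)}{k}\Big)^{1/4},\ \Big(\frac{R^2}{k}\Big)^{1/3}\right\}.$$
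In this range $\Phi(R)\ge1$.

**Theorem 5** *Let $H$ be an influence graph on $n$ nodes, and suppose that $\sigma(H_T)\le R$ for some set $T$ of at most $k$ edges. Put $A=400\,n\,\Phi(R)$. If $\sigma(H)>A$, then*
$$\max_e\Delta_H(e)\ \ge\ \frac{\sigma(H)}k\left(\frac{\sigma(H)}A\right)^{3/4}.$$

**Proof** Write $\sigma=\sigma(H)$, $\mu=\max_e\Delta_H(e)$ and $r=\max\{1,k\mu/\sigma\}$. Every edge has gain at most $r\sigma/k$, so $\sum_{e\in T}\Delta_H(e)\le r\sigma$. Let $M=\lfloor\sigma/(40rn)\rfloor$. We claim that
$$M\le9r^{1/3}\Phi(R).\tag{5}$$

This is clear if $M=0$. Otherwise take $U$ from Proposition 3, put $B=|U|\le R/M$, and call the paths described there *good*.

At most $B^2$ edges have both ends in $U$, and each good path contains at least $M$ of them. By (3), $M\sigma/2\le B^2r\sigma/k$. Hence
$$M^3\le2rR^2/k.\tag{6}$$

We obtain a second bound by considering two cases. If $M^2<640B$, then
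$$M^3\le640R.\tag{7}$$

Suppose instead that $M^2\ge640B$. Split each good path into a path $P'$ followed by its last $M$ edges. The possible $P'$ have total weight at most $\sigma$. By Proposition 4, the good paths with at least $M/2$ light edges among their last $M$ therefore weigh at most $\sigma/4$.

The other good paths weigh at least $\sigma/4$. Each contains at least $M/2$ edges of the set $F$ of non-light edges inside $U$. The weights entering a node sum to at most $1$, so $|F|\le B/\tau$. By (3),
$$\frac{M\sigma}8\le\frac B\tau\cdot\frac{r\sigma}k=\frac{256\,B^2\ln(12B)}{M}\cdot\frac{r\sigma}k .$$
Using $B\le R/M$ and $B\le n$, we get
$$M^4\le2048\,rR^2\ln(12n)/k.\tag{8}$$

Thus (6) holds, together with (7) or (8). Since $r\ge1$ and $2^{1/3},640^{1/3},2048^{1/4}<9$, this proves (5).

Finally, $\sigma<40rn(M+1)\le400\,r^{4/3}n\,\Phi(R)=r^{4/3}A$. Since $\sigma>A$, we have $r>(\sigma/A)^{3/4}>1$. Hence $r=k\mu/\sigma$, and the theorem follows. ■

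### Greedy approximation algorithm

Exact influence is #P-hard to compute [1], so we allow the algorithm of [7] a small error in each choice.

> **Algorithm 1:** CUTTINGEDGE [7], with accuracy $\delta\in[0,1/10]$
>
> **Input:** $G$, $k$. Start with $S_0=\emptyset$.
>
> **For** $i=0,\dots,k-1$: let $H=G_{S_i}$, choose an edge $e$ of $H$ with $\Delta_H(e)\ge(1-\delta)\max_f\Delta_H(f)$, and set $S_{i+1}=S_i\cup\{e\}$.
>
> **Output:** $S_k$.

**Proposition 6** *For rational weights and $\delta>0$, Algorithm 1 has a randomized implementation that runs in time polynomial in the input size and $1/\delta$, and succeeds with probability at least $1-1/n$.*

**Proof** For an edge $e=(u,v)$, sample a live-edge graph of $H$ in which $v$ is forced to select $e$. Let $\nu$ be the number of live paths through $e$. Then $1\le\nu\le n^2$ and $\Delta_H(e)=w(e)\,\mathbb E\nu$. By the Chernoff bound, $O(n^2\delta^{-2}\log n)$ samples estimate $\Delta_H(e)$ within a factor $1\pm\delta/2$, except with probability $n^{-5}$. In each round, use fresh samples and choose the edge with the largest estimate. At most $n^4$ estimates are made in all. ■

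**Theorem 7** *For every influence graph $G$ and every budget $1\le k\le|E|$, the output $S$ of Algorithm 1 satisfies*
$$\sigma(G_S)\le\min\big\{2n\sqrt{\mathrm{OPT}},\ 800\,n\,\Phi(\mathrm{OPT})\big\}.$$
*Consequently,*
$$\frac{\sigma(G_S)}{\mathrm{OPT}}\le\min\left\{2\sqrt n,\ \ 800\Big(n^{1/3}+\Big(\frac{n^2\ln(12n)}k\Big)^{1/4}\Big),\ \ 800\Big(\frac{n^2}k\Big)^{1/3}\right\}.$$
*For $k=\lfloor n^\gamma\rfloor$ with $0<\gamma<2$, this ratio is $O(n^{\alpha(\gamma)}\log^{1/4}n)$.*

**Proof** Let $S^*$ be optimal. Put $\sigma_i=\sigma(G_{S_i})$ and $z_i=1-\sigma_{i+1}/\sigma_i\in[0,1)$. In round $i$, take $H=G_{S_i}$ and $T=S^*\setminus S_i$. Then $|T|\le k$, and $\sigma(H_T)\le\mathrm{OPT}$ by monotonicity. We will use the inequality $(1-z)^{-c}\ge1+cz$, valid for $c>0$ and $0\le z<1$.

For the first bound, let $y_i=n^2\,\mathrm{OPT}/\sigma_i^2$. Theorem 2 gives $z_i\ge\frac{0.9}k\big(\frac2{9y_i}-\frac12\big)$. Therefore
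$$y_{i+1}=y_i(1-z_i)^{-2}\ge y_i+\frac{0.9}k\Big(\frac49-y_i\Big).$$
After $k$ rounds, $y_k\ge\frac49(1-\mathrm e^{-0.9})>\frac14$. That is, $\sigma_k\le2n\sqrt{\mathrm{OPT}}$.

For the second bound, let $A=400\,n\,\Phi(\mathrm{OPT})$. We may assume $\sigma_k>A$, so that every $\sigma_i$ exceeds $A$. Now let $y_i=(A/\sigma_i)^{3/4}$. Theorem 5 gives $z_i\ge0.9/(ky_i)$, so
$$y_{i+1}=y_i(1-z_i)^{-3/4}\ge y_i+0.675/k .$$
Hence $y_k\ge0.675>2^{-3/4}$, and $\sigma_k\le2A$.

After division by $\mathrm{OPT}$, both bounds are decreasing in $\mathrm{OPT}$. Substituting $\mathrm{OPT}\ge n$ gives the stated ratio, and substituting $k=\lfloor n^\gamma\rfloor$ gives the exponent (2). ■

The algorithm is unchanged, so its known guarantee for the decrease holds alongside Theorem 7.

## 4 Hardness of approximation

For integer constants $L>D\ge1$, let $\mathrm{Interdict}(L,D)$ be the following task. We are given a simple directed graph $\Gamma$, two vertices $s\ne t$ and an integer $K$. We are promised that some set of at most $K$ arcs meets every $s$–$t$ path with fewer than $L$ arcs. We must find a set of at most $K$ arcs that meets every $s$–$t$ path with at most $D$ arcs. Paths in $\Gamma$ are ordinary forward paths.

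The next proposition puts the results of [6] and [13] in the form we need.

**Proposition 8** *For every $c<2$, there are constants $L,D$ with $L/D\ge c$ for which $\mathrm{Interdict}(L,D)$ is NP-hard. Assuming the UGC, this holds for every constant $c$.*

**Proof** The factor $2$ is due to Khachiyan et al. [6]. We give a version of their reduction, to show that $L$ and $D$ can be constants.

Finding a vertex cover of size at most $K$, when one exists, is NP-hard even for graphs given with a proper coloring by $\{1,2,3\}$. Indeed, subdividing every edge twice produces such a graph, and raises the optimum by the original number of edges.

For each vertex $z$ of the colored graph, create an arc $z^-\to z^+$. A *connector* of length $\lambda\ge2$ consists of $K+1$ internally disjoint paths with $\lambda$ arcs each, so it survives any $K$ deletions. Fix an integer $\Lambda\ge6$, and add the following connectors:

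- length $2$ from $s$ to $z^-$, if $z$ has color $1$;
- length $2$ from $z^+$ to $t$, if $z$ has color $3$;
- length $\Lambda$ from $s$ to $z^-$ and from $z^+$ to $t$, if $z$ has color $2$;
- length $2$ from $y^+$ to $z^-$, for each edge $yz$ in which $y$ has the smaller color.

Deleting the arcs of a vertex cover leaves only $s$–$t$ paths with $2\Lambda+1$ arcs. Conversely, if $K$ deletions spare the arcs of both ends of some edge, then an $s$–$t$ path with at most $\Lambda+6$ arcs survives. So we may take $L=2\Lambda+1$ and $D=\Lambda+6$, with $\Lambda$ large.

For the second statement we use Lee [13, Theorem 1.4(2)]. Assuming the UGC, the following is NP-hard for infinitely many constants $l$. Given an undirected graph in which deleting some edge set $C^*$ makes the $s$–$t$ distance at least $l$, find at most $|C^*|$ edges whose deletion makes it at least $l^{2/3}$.

Replace each edge $uv$ by two new vertices $x,y$ and the arcs $u\to x$, $v\to x$, $x\to y$, $y\to u$, $y\to v$. This triples the $s$–$t$ distance. Deleting $x\to y$ simulates deleting $uv$, and is at least as effective as deleting any other arc of the gadget. Take $L=3l$ and $D=3\lceil l^{2/3}\rceil$, try all values of $K$, and keep the smallest valid answer. The ratio $L/D$ is unbounded as $l$ grows. ■

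In our reduction, most nodes start walks that enter a copy of $\Gamma$. A walk that crosses from $s$ to $t$ enters a *trap*, where it visits many nodes whichever $k$ edges are deleted. The trap must contribute only $O(n)$ susceptibility of its own. This requirement produces the exponent $\alpha$.

**Theorem 9** *Fix a rational $\gamma\in(0,2)$, let $\alpha=\alpha(\gamma)$, and fix $0<\varepsilon<\alpha/2$. On instances with $k=\lfloor n^\gamma\rfloor$, it is NP-hard to find a set $S$ of $k$ edges with $\sigma(G_S)\le n^{\alpha/2-\varepsilon}\,\mathrm{OPT}$. Assuming the UGC, it is NP-hard to find one with $\sigma(G_S)\le n^{\alpha-\varepsilon}\,\mathrm{OPT}$.*

**Proof** We show that, for every rational $\varepsilon\in(0,\alpha/2)$, achieving the ratio $n^{\alpha(1-D/L)-\varepsilon}$ solves $\mathrm{Interdict}(L,D)$ with polynomial overhead. Since $\varepsilon$ is arbitrary, both statements then follow from Proposition 8.

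*Parameters.* Let $\Gamma$ have $N$ vertices. We may assume that $N$ is sufficiently large, that $1\le K\le N^2$, and that no arc leaves $t$. For an integer constant $b$, put
$$n=N^b,\qquad k=\lfloor n^\gamma\rfloor,\qquad q=\big\lfloor\sqrt{k/K}\big\rfloor,\qquad\eta=\frac1{2K+2},\qquad Q=80K\eta^{-D}q .$$
Choose $b$ so large that $q\ge6K$ and each of $3N^2$, $80K\eta^{-D}$ and $(N/\eta)^D$ is at most $n^{\varepsilon/8}$. Then
$$Kq^2\le k<K(q+1)^2\le\big(K+\tfrac12\big)q^2,\qquad \frac k{Q^2}\le\frac k{qQ}\le\frac{\eta^D}{40},\qquad Q\le n^{\gamma/2+\varepsilon/8}.\tag{9}$$
Also put $g=\lfloor n^{(\alpha-\varepsilon/2)/L}\rfloor\ge2$ and $M=g^L$. Thus $2^{-L}n^{\alpha-\varepsilon/2}\le M\le n^{\alpha-\varepsilon/2}$. We describe $G$ through its step probabilities $p$.

*The trap.* The trap is a node set $Z$, from which no step leaves. It has an entrance $V_t\subseteq Z$ of at least $Q$ nodes.

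- If $\gamma\le2/3$, then $Z$ consists of $M$ layers of $Q$ nodes, and $V_t$ is the first layer. Each node steps to each node of the next layer with probability $1/Q$.
- If $\gamma>2/3$, then $Z=V_t$ has $W=\max\{M^2,Q\lceil\sqrt M\rceil\}$ nodes. Each node steps to each other node with probability $(1-1/M)/W$.

In both cases the trap has the following three properties.

(T1) *The walk from any node of $Z$ visits at most $M$ nodes in expectation.* In the first case there are only $M$ layers. In the second, the walk stops with probability at least $1/M$ at each node.

(T2) *For any set $S$ of $k$ edges, the walk from a uniform node of $V_t$ visits at least $M$ nodes before using $S$ with probability at least $1/10$.* In the first case each edge is used with probability $1/Q^2$, and (9) applies. In the second case the probability equals $(1-1/M)^{M-1}$ times the probability that $M$ independent uniform nodes of $Z$ are distinct and form a path avoiding $S$. This is at least
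$$\frac1{\mathrm e}\Big(1-\frac{M^2}{2W}-\frac{kM}{W^2}\Big)\ge\frac1{\mathrm e}\Big(1-\frac12-\frac1{40}\Big)>\frac1{10}.$$

(T3) *$|Z|M=o(n)$.* In the first case $2\alpha=1-\gamma/2$, so $QM^2\le n^{1-7\varepsilon/8}$. In the second case $\alpha=\min\{1/3,(2-\gamma)/3\}$, so
$$WM\le M^3+2QM^{3/2}\le n^{1-3\varepsilon/2}+2n^{1-5\varepsilon/8}.$$

*The core.* For each vertex $x\ne t$ of $\Gamma$, create a set $V_x$ of $Q$ nodes. For each arc $f=(x,y)$, create sets $I_f$ and $J_f$ of $q$ nodes each. The steps are as follows:

- each node of $V_x$ steps to each node of $I_f$ with probability $1/(gNq)$;
- each node of $I_f$ steps to each node of $J_f$ with probability $1/q$;
- each node of $J_f$ steps to each node of $V_y$ with probability $1/|V_y|$.

A node of $V_x$ with $x\ne t$ takes a step with total probability at most $1/g$. We call the $q^2$ edges between $I_f$ and $J_f$ the *bundle* of $f$.

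The core has at most $3N^2Q$ nodes. Since $\gamma/2+\alpha\le1$, we have $3N^2QM\le n^{1-\varepsilon/4}$. With (T3), the core and the trap together have $o(n/M)$ nodes.

*The leaves.* Add further nodes, called leaves, until there are exactly $n$ nodes. There are at least $n/2\ge q$ leaves. Each leaf steps to each node of $V_s$ with probability $1/Q$. The result is an influence graph with at least $qQ\ge k$ edges, and it can be built in polynomial time.

*The optimum is small.* Delete the bundles of the promised arcs. These contain at most $Kq^2\le k$ edges, and further deletions can only help.

A walk visits at most two nodes before reaching some $V_x$. From each $V_x$ with $x\ne t$, it continues with probability at most $1/g\le1/2$. So any walk visits at most $2+3\cdot2=8$ nodes outside the trap in expectation.

To reach the trap from a leaf, a walk must now cross at least $L$ bundles. This has probability at most $g^{-L}=1/M$. By (T1), the visits to the trap contribute at most $n$ from the leaves and $o(n)$ from all other starting nodes. Hence
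$$\mathrm{OPT}\le10n.\tag{10}$$

*Decoding a solution.* Let $S$ be any set of $k$ edges. Let $C$ be the set of arcs whose bundles have more than $(1-\eta)q^2$ edges in $S$. Since $(K+1)(1-\eta)=K+\frac12$, (9) gives $|C|\le K$.

Suppose that $C$ is not a solution of $\mathrm{Interdict}(L,D)$. Then $\Gamma$ has a simple $s$–$t$ path whose arcs $f_1,\dots,f_d$ lie outside $C$, with $d\le D$.

Start a walk in $G$ at a uniform leaf. With probability $(gN)^{-d}$, it passes through $V_s,I_{f_1},J_{f_1},\dots,I_{f_d},J_{f_d},V_t$ along this path. Condition on that event. The nodes visited in the successive sets, up to the entry into $V_t$, are then independent and uniform.

Each of the $d$ bundle edges used lies outside $S$ with probability at least $\eta$. The part of the walk in the trap satisfies the event in (T2) with probability at least $1/10$. These $d+1$ events depend on disjoint groups of choices, so they are independent.

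Every other step before the trap joins a set of at least $q$ nodes to a set of at least $Q$ nodes, in one order or the other. A given edge of $S$ is therefore used in such a step with probability at most $1/(qQ)$. By (9), the walk visits at least $M$ nodes before using $S$ with conditional probability at least
$$\frac{\eta^D}{10}-\frac k{qQ}\ge\frac{\eta^D}{20}.$$

Proposition 1 and (10) now give, for large $N$,
$$\frac{\sigma(G_S)}{\mathrm{OPT}}\ \ge\ \frac1{10n}\cdot\frac n2\cdot(gN)^{-D}\cdot\frac{\eta^D}{20}\cdot M\ =\ \frac{M^{1-D/L}}{400\,(N/\eta)^D}\ >\ n^{\alpha(1-D/L)-\varepsilon}.$$
Thus any $S$ that achieves the ratio $n^{\alpha(1-D/L)-\varepsilon}$ yields a solution $C$. ■

Taking $\gamma$ small shows that, for unrestricted budgets, the ratio $n^{1/4-\varepsilon}$ is NP-hard to achieve, and so is $n^{1/2-\varepsilon}$ under the UGC. In each case the same reduction rules out randomized polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

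## 5 Conclusion

In the linear threshold model, greedy edge deletion approximates the minimum susceptibility within $2\sqrt n$, and within $n^{\alpha(\gamma)+o(1)}$ for budgets $\lfloor n^\gamma\rfloor$. Under the UGC, improving these exponents is NP-hard.

The upper and lower bounds match only up to factors $n^\varepsilon$, and we have not optimized the constant $800$. We do not know whether the logarithm in Proposition 4 is necessary. It would also be useful to obtain these guarantees at the sampling cost of the scalable methods of [8, 15], or with lazy evaluation [12] on a small fixed sample.

## References

[1] W. Chen, Y. Yuan, and L. Zhang. Scalable influence maximization in social networks under the linear threshold model. In *ICDM*, pages 88–97, 2010.

[2] X. Chen. Influence minimization made simple. arXiv:2612.45067.

[3] V. Chvátal and E. Szemerédi. Short cycles in directed graphs. *Journal of Combinatorial Theory, Series B*, 35:323–327, 1983.

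[4] A. Goyal, W. Lu, and L. V. S. Lakshmanan. SimPath: An efficient algorithm for influence maximization under the linear threshold model. In *ICDM*, 2011.

[5] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[6] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao. On short paths interdiction problems: Total and node-wise limited interdiction. *Theory of Computing Systems*, 43:204–233, 2008.

[7] E. Khalil, B. Dilkina, and L. Song. CuttingEdge: Influence minimization in networks. 2013.

[8] E. Khalil, B. Dilkina, and L. Song. Scalable diffusion-aware optimization of network topology. In *KDD*, 2014.

[9] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[10] J. H. Kim, R. Montenegro, Y. Peres, and P. Tetali. A birthday paradox for Markov chains with an optimal bound for collision in the Pollard rho algorithm for discrete logarithm. *Annals of Applied Probability*, 20, 2010.

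[11] M. Kimura, K. Saito, and H. Motoda. Solving the contamination minimization problem on networks for the linear threshold model. In *PRICAI*, 2008.

[12] J. Leskovec, A. Krause, C. Guestrin, C. Faloutsos, J. VanBriesen, and N. Glance. Cost-effective outbreak detection in networks. In *KDD*, pages 420–429, 2007.

[13] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In *ICALP*, 2017. Theorem numbers refer to arXiv:1607.05133.

[14] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

[15] H. T. Nguyen, A. Cano, T. Vu, and T. N. Dinh. Blocking self-avoiding walks stops cyber-epidemics: A scalable GPU-based approach. arXiv:1702.05854.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[17] L. Sun, X. Rui, and W. Chen. Scalable adversarial attack algorithms on influence maximization. arXiv:2209.00892.

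[18] J. Xie et al. Influence minimization via blocking strategies. arXiv:2312.17488.

## Appendix

Proposition 3 also applies to deleting nodes. Following [7], deleting a node removes its incident edges and leaves the node isolated. Let $\mathrm{OPT}'$ be the least susceptibility obtainable by deleting $k$ nodes, where $1\le k\le n$. The marginal gain $\Delta_H(v)$ of a node is the total weight of the paths that contain $v$ and have at least one edge.

**Theorem 10** *Algorithm 1, run on nodes instead of edges, leaves susceptibility at most*
$$500\,n\sqrt{\mathrm{OPT}'/k}\ \le\ 500\sqrt{n/k}\cdot\mathrm{OPT}'.$$

**Proof** Put $R=\mathrm{OPT}'\ge n$. In a given round, let $H$ be the current graph, and write $\sigma=\sigma(H)$, $\mu=\max_v\Delta_H(v)$ and $r=\max\{1,2k\mu/\sigma\}$. Let $T$ be the set of edges of $H$ incident to the nodes of an optimal solution, so that $\sigma(H_T)\le R$. A path has at most two edges at any node, so $\sum_{e\in T}\Delta_H(e)\le2k\mu\le r\sigma$.

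Let $M=\lfloor\sigma/(40rn)\rfloor$. If $M\ge1$, the set $U$ of Proposition 3 satisfies
$$\frac{M\sigma}2\le\sum_{v\in U}\Delta_H(v)\le\frac RM\cdot\frac{r\sigma}{2k}.$$
Thus $M\le\sqrt{rR/k}$, which also holds if $M=0$. Since $R\ge k$, we obtain
$$\sigma<40rn(M+1)\le r^{3/2}A,\qquad\text{where } A=80\,n\sqrt{R/k}.$$
Whenever $\sigma>A$, it follows that $\mu\ge\frac\sigma{2k}(\sigma/A)^{2/3}$.

If the final susceptibility is at most $A$, we are done. Otherwise, as in the proof of Theorem 7, the quantity $(A/\sigma)^{2/3}$ grows by at least $\frac23\cdot\frac{0.9}{2k}=\frac{0.3}k$ in each of the $k$ rounds. The final susceptibility is then at most $0.3^{-3/2}A<500\,n\sqrt{R/k}$. The second inequality of the theorem follows from $R\ge n$. ■
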